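# WEAK SUBGRADIENT METHOD WITH A RESTARTED PATH BASED TARGET LEVEL ALGORITHM: GLOBAL CONVERGENCE AND SHARP RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonsmooth, nonconvex function over a box in $\mathbb R^n$, given its values and weak subgradients $(v,c)$ with $\|v\|\le D$ and $c\le L$, where $L$ is known. We modify the path based target level (PBTL) method of Dinc Yalcin by a new stepsize, a new path test and restarts. The modified method converges to the global optimal value and certifies its error. It needs neither a directional derivative assumption nor a smallness condition on $c$. With a suitable initial target, its error after $N$ iterations is at most $\kappa_Nr$, where $r$ is half the diameter of the box and $\kappa_N\downarrow L$ is an explicit sequence. For fixed $N$, this is the exact minimax error on cubes as $n\to\infty$, even among randomized methods. For fixed $n$, $L>0$ and large $k$, the error after $k$ iterations is $O(k^{-1/n})$ with a constant independent of $D$. If the restart points form a thin lattice covering, this constant is optimal up to a factor $1+O(\log n/n)$.

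*2020 Mathematics Subject Classification.* 90C26, 90C56, 90C60, 65K05.

*Keywords.* Weak subgradient, global optimization, path based target level algorithm, oracle complexity.

## 1. Introduction

This paper is concerned with the global minimization of a nonsmooth, nonconvex function $f$ over a box $\mathbb S$, using cones that support the graph of $f$.

For convex problems, the dynamic stepsize of Polyak [15] requires an estimate of the optimal value $f^*$. Brännlund's PBTL algorithm adjusts this estimate according to the path of the iterates, and Goffin and Kiwiel [6] proved its convergence. Kiwiel, Larsson and Lindberg [9] gave efficiency estimates for the related ballstep methods. The exact minimax error of high dimensional convex minimization is known [5], also under error bounds for subgradient-span methods [20]. Inexact subgradients of convex functions are treated in [7, 11]. In particular, the guarantees of [11] contain a residual error equal to the noise level times the diameter.

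For nonconvex problems, subgradient methods are usually analyzed in terms of criticality, or under extra structure such as paraconvexity with an error bound (see, e.g., [16]). Global guarantees are available for uniformly small perturbations of convex functions [2]. For general Lipschitz functions they are provided by covering methods [14, 18], whose worst case error after $k$ evaluations is proportional to the Lipschitz constant times $k^{-1/n}$.

The weak subgradients $(v,c)$ of Azimov and Gasimov [1] connect these two settings. Dinc Yalcin and Kasimbeyli [4] built a method on them, and Dinc Yalcin [3] combined it with the PBTL algorithm. The main result there, [3, Proposition 1], states that $\inf_kf(x_k)=f^*$ when the target gaps tend to zero. It rests on two restrictions. The first is the inequality $f(x)-f(\bar x)\ge f'(\bar x;x-\bar x)$ of [3, Assumption 1], whose weakening is left there as future work. The second is that every iterate must have a weak subgradient with
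$$c_kd_{\mathbb S}<f(x_k)-f_k^{lev},\tag{1}$$
where $d_{\mathbb S}$ is the diameter of $\mathbb S$ and $f_k^{lev}$ is the target level. Such a weak subgradient need not exist (see Remark 1). Moreover, the rate estimate [3, Proposition 2] guarantees only an error equal to the initial target gap.

Our aim is to remove both restrictions, by modifying the method, and to find the best possible rates. We assume only that weak subgradients with $\|v\|\le D$ and $c\le L$ are available and that $L$ is known. Write $r=d_{\mathbb S}/2$.

- The method converges to the global optimal value, and each target gap is a certified error bound (Proposition 1).
- With initial gap $\kappa_Nr$, it attains error $\kappa_Nr$ within $N$ iterations, where $L<\kappa_N\le L+D/\sqrt N$ (Proposition 2). No method guarantees less on cubes of sufficiently high dimension (Proposition 4). On cubes, an error below a fixed fraction of $Lr$ requires a number of iterations exponential in $n$ (Proposition 5).
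- For $L>0$ and large $k$, the error is at most $C_nL\hat rk^{-1/n}$, where $\hat r$ is the radius of a ball with the volume of $\mathbb S$. For suitable restart lattices, $C_n=1+O(\log n/n)$ (Proposition 3). No deterministic method guarantees less than $L\hat rk^{-1/n}$ (Proposition 5).

The Lipschitz constant of $f$ can be $D+L$. Thus, at high accuracy, the last bound saves a factor $(1+D/L)^n$ in the number of evaluations over the worst case of Lipschitz global optimization, up to a polynomial in $n$.

Several ingredients are borrowed. Detecting an unattainable level through squared step lengths and the distance from a center comes from convex level methods [9]. A distance recursion with a matching lower bound appears, for convex functions with error bounds, in [20]. The covering lower bound is classical [13, 18], and hiding random directions in a maximum of shifted functions goes back to [12]. To our knowledge, the constants $\kappa_N$ for $L>0$, the nonconvex functions showing that they are exact, and the global rate independent of $D$ are new.

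Section 2 collects the preliminaries. Section 3 presents the method with its convergence and rate analysis. Section 4 constructs worst case test problems, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathbb S\subset\mathbb R^n$ is a box with nonempty interior, center $z_0$, diameter $d_{\mathbb S}=2r$ and shortest edge $w$. The norm is Euclidean, $P_{\mathbb S}$ is the projection onto $\mathbb S$, and $B(z,\rho)$ is a closed ball. The volume of the unit ball is $\omega_n$, and $\hat r=(\operatorname{vol}\mathbb S/\omega_n)^{1/n}$.

### 2.1. Weak Subdifferentials

**Definition 1** ([1]). *The weak subdifferential $\partial^w_{\mathbb S}f(x)$ of $f:\mathbb S\to\mathbb R$ at $x$ consists of the pairs $(v,c)\in\mathbb R^n\times\mathbb R_+$, called weak subgradients, for which*
$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\forall y\in\mathbb S.\tag{2}$$

**Assumption A.** *There are numbers $D>0$, $L\ge0$ and an oracle that returns, at each $x\in\mathbb S$, the value $f(x)$ and a pair $(v,c)\in\partial^w_{\mathbb S}f(x)$ with $\|v\|\le D$ and $c\le L$.*

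These are the bounds (5) and (6) of [3]. We write $\mathcal F(D,L)$ for the class of such instances, each consisting of a function and an oracle. By (2), $f$ is $(D+L)$-Lipschitz, so it attains its minimum $f^*$. Conversely, every $L$-Lipschitz function satisfies the assumption with $(v,c)=(0,L)$. So does $g+h$, where $g$ is convex and $D$-Lipschitz on $\mathbb R^n$ and $h$ is $L$-Lipschitz: take $v\in\partial g(x)$ and $c=L$.

**Remark 1.** Both restrictions of [3] are substantial. Suppose that a Lipschitz function satisfies [3, Assumption 1] at every point. On any segment, its tangent lines are then minorants at almost every point, so the function is convex.

As for (1), take $f(x)=-|x|$ on $[-1,1]$ and start at $0$. Putting $y=\pm1$ in (2) gives $c\ge1+|v|$. If the initial gap is at most $2$, no weak subgradient satisfies (1).

### 2.2. Rate Constants and Lattice Coverings

Put $\kappa_0=\infty$. For $j\ge1$, let $\kappa_j=\kappa_j(D,L)$ be the unique solution in $(L,\kappa_{j-1})$ of
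$$\frac{(\kappa_j-L)^2}{D^2}+\frac{\kappa_j^2}{\kappa_{j-1}^2}=1.\tag{3}$$
It exists because the left side increases in $\kappa_j$ from a value below $1$ to a value above $1$. In particular, $\kappa_1=D+L$.

**Lemma 1.** *For every $N\ge1$:*

(a) *$\kappa_N\le L+D/\sqrt N$, with equality if $L=0$;*

(b) *$\kappa_N\le L+4D^2/(LN)$ if $0<L\le4D$.*

*Proof.* Let $\eta_j=\kappa_j-L$. By (3),
$$\kappa_j^{-2}-\kappa_{j-1}^{-2}=D^{-2}(\eta_j/\kappa_j)^2.$$
The ratio $\eta_j/\kappa_j=1-L/\kappa_j$ is nonincreasing, and it is constant if $L=0$. Summing over $j\le N$ gives $1\ge N\eta_N^2/D^2$, with equality if $L=0$. This proves (a).

For $j\ge2$, (3) also gives
$$\kappa_{j-1}=\kappa_j(1-\eta_j^2/D^2)^{-1/2}\ge\kappa_j+L\eta_j^2/(2D^2).$$
Hence $p_j=L\eta_j/(2D^2)$ satisfies $p_{j-1}\ge p_j+p_j^2$, and $p_1=L/(2D)\le2$. If $p_j>2/j$ for some $j\ge2$, then $p_{j-1}>2/j+4/j^2\ge2/(j-1)$. By induction $p_j\le2/j$ for all $j$, which is (b). $\square$

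Fix a lattice $\Lambda\subset\mathbb R^n$ such that the unit balls centered at its points cover $\mathbb R^n$. Let $\theta=\omega_n/\det\Lambda$ be the density of this covering. The Voronoi cell of $z\in\rho\Lambda$ lies in $B(z,\rho)$ and has volume $\omega_n\rho^n/\theta$. Different cells have disjoint interiors.

The cubic lattice $(2/\sqrt n)\mathbb Z^n$ has $\theta\le(\pi e/2)^{n/2}$. Rogers [17] proved that there are lattices with $\theta=O\big(n(\log n)^{\frac12\log_2(2\pi e)}\big)$. In particular, one can have $\theta\le Cn^2$ for all $n$, with an absolute constant $C$.

## 3. Weak Subgradient Method with Restarted PBTL Algorithm

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb S$$
under Assumption A. As in [3], the iteration is $x_{k+1}=P_{\mathbb S}(x_k-\alpha_kv_k)$, and the target level lies a gap $\delta$ below the best value found. We make three changes.

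1. The path is measured by the sum $\sigma$ of the squared step lengths.
2. The diameter in the stepsize is replaced by a radius $t_k$ that shrinks as $\sigma$ grows.
3. When the gap is too small for one path to examine all of $\mathbb S$, paths are started from the points of a lattice.

Algorithm 1 describes one path, which we call a *run*. The counter $k$ and the record $f_k^{rec}$ are shared by all runs, starting from $k=0$ and $f_0^{rec}=\infty$. Each iteration calls the oracle once.

---

**Algorithm 1** Run with center $z$, radius $\rho$ and gap $\delta>L\rho$

1. Set $x=P_{\mathbb S}(z)$ and $\sigma=0$.
2. Set $k\leftarrow k+1$ and $x_k=x$. Obtain $f(x_k)$ and $(v_k,c_k)$ from the oracle.
3. Set $f_k^{rec}=\min\{f_{k-1}^{rec},f(x_k)\}$ and $f_k^{lev}=f_k^{rec}-\delta$.
4. Set $t_k=\sqrt{\rho^2-\sigma}$ and $\beta_k=f(x_k)-f_k^{lev}-c_kt_k$.
5. **If** $\beta_k\ge t_k\|v_k\|$, end the run.
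6. Set $\alpha_k=\beta_k/\|v_k\|^2$, $x=P_{\mathbb S}(x_k-\alpha_kv_k)$ and $\sigma\leftarrow\sigma+\alpha_k^2\|v_k\|^2$.
7. **If** $\|x-z\|>2\rho$, end the run. Otherwise go to Step 2.

---

We have $\beta_k\ge\delta-Lt_k>0$. If Step 6 is reached, then $v_k\ne0$ and $\alpha_k\|v_k\|<t_k$, so $\sigma$ remains below $\rho^2$. The run is therefore well defined. An iteration is called *nonfinal* if the run continues after it.

Algorithm 2 groups the runs into stages. Here and below, $q=n/(n+1)$.

---

**Algorithm 2** Weak subgradient method with restarted PBTL algorithm

1. Select $\delta_0>Lr$ and $tol\ge0$. Set $\rho_0=r$ and $l=0$.
2. **If** $\rho_l=r$, set $Z_l=\{z_0\}$. Otherwise set $Z_l=\{z\in\rho_l\Lambda:\operatorname{dist}(z,\mathbb S)\le\rho_l\}$.
3. For each $z\in Z_l$, in any order, execute Algorithm 1 with $(z,\rho_l,\delta_l)$.
4. **If** $\delta_l\le tol$, stop and return the record point.
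5. **If** $\delta_l\ge(1+2/n)Lr$, set $\delta_{l+1}=(\delta_l+Lr)/2$ and $\rho_{l+1}=r$. Otherwise set $\delta_{l+1}=q\delta_l$ and $\rho_{l+1}=q\delta_{l+1}/L$.
6. Set $l\leftarrow l+1$ and go to Step 2.

---

The first rule of Step 5 halves $\delta_l-Lr$. If $L=0$, it always applies. If $L>0$, the second rule applies from some stage on, and it gives $\rho_{l+1}<q^2(1+2/n)r<r$. We call the stages with $\rho_l<r$ *lattice stages*. They satisfy
$$\delta_l=(1+1/n)L\rho_l,\qquad\delta_{l-1}=(1+1/n)\delta_l.\tag{4}$$
In all cases $\delta_l>L\rho_l$ and $\delta_l\downarrow0$, and the balls $B(z,\rho_l)$, $z\in Z_l$, cover $\mathbb S$. The sequences $\delta_l$ and $\rho_l$ do not depend on $f$ or $D$. In the analysis we take $tol=0$.

The first lemma shows that the end of a run gives a lower bound for $f$ on its ball.

**Lemma 2.** *If a run ends at iteration $m$, then $f(y)\ge f_m^{lev}$ for all $y\in\mathbb S\cap B(z,\rho)$.*

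*Proof.* Suppose that $y\in\mathbb S\cap B(z,\rho)$ and $f(y)<f_m^{lev}$. Levels do not increase during a run, so $f(y)<f_k^{lev}$ at each of its iterations. At the first iteration, $\|x_k-y\|\le\|z-y\|\le\rho=t_k$.

Whenever $\|x_k-y\|\le t_k$, inequality (2) gives
$$t_k\|v_k\|\ge\langle v_k,x_k-y\rangle\ge f(x_k)-f(y)-c_kt_k>\beta_k.$$
Thus the run does not end in Step 5. The point $x$ of Step 6 satisfies
$$\|x-y\|^2\le t_k^2-2\alpha_k\beta_k+\alpha_k^2\|v_k\|^2=t_k^2-\alpha_k^2\|v_k\|^2.$$
Hence $\|x-z\|\le\|x-y\|+\|y-z\|\le2\rho$, and the run does not end in Step 7 either. Moreover, $\|x_{k+1}-y\|\le t_{k+1}$. By induction the run does not end at $m$, a contradiction. $\square$

Next we bound the length of a run.

**Lemma 3.** *Let $D'>0$, and suppose that $\|v_k\|\le D'$ at every nonfinal iteration of a run. If $\delta\ge\kappa_N(D',L)\rho$, the run has at most $N$ iterations.*

*Proof.* Write $\kappa_j=\kappa_j(D',L)$. Suppose that the first $N$ iterations, numbered $1,\dots,N$, are nonfinal. Then $t_{N+1}>0$, and for $k\le N$,
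$$t_{k+1}^2=t_k^2-\frac{\beta_k^2}{\|v_k\|^2}\le t_k^2-\frac{(\delta-Lt_k)^2}{D'^2}.$$
The right side is increasing in $t_k\ge0$ as long as $Lt_k\le\delta$. Hence $t_k\le\delta/\kappa_j$ implies, by (3),
$$t_{k+1}^2\le\frac{\delta^2}{\kappa_j^2}\Big(1-\frac{(\kappa_j-L)^2}{D'^2}\Big)=\frac{\delta^2}{\kappa_{j-1}^2}.$$
Starting from $t_1=\rho\le\delta/\kappa_N$, we obtain $t_{N+1}\le\delta/\kappa_0=0$, a contradiction. $\square$

The convergence result follows from these two lemmas.

**Proposition 1.** *Under Assumption A, every stage of Algorithm 2 is finite. If stage $l$ ends at iteration $k$, then*
$$f_k^{rec}-\delta_l\le f^*\le f_k^{rec}.\tag{5}$$
*Consequently, $f_k^{rec}\to f^*$ and $f_k^{lev}\to f^*$.*

*Proof.* By Lemma 1, $\kappa_N\to L$. Since $\delta_l>L\rho_l$, Lemma 3 with $D'=D$ shows that every run is finite. The set $Z_l$ is finite as well.

One of the balls of stage $l$ contains a global minimizer. If its run ends at iteration $m\le k$, Lemma 2 gives $f^*\ge f_m^{rec}-\delta_l\ge f_k^{rec}-\delta_l$. The limits follow from $\delta_l\to0$. $\square$

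We turn to the rates. Let $K(\varepsilon)$ be the number of iterations up to the end of the first stage with $\delta_l\le\varepsilon$. By (5), the error is then certified to be at most $\varepsilon$. For $\varepsilon>Lr$ there are bounds that do not depend on the dimension.

**Proposition 2.** *Let Assumption A hold.*

(a) *If $\delta_0\ge\kappa_Nr$, then $K(\delta_0)\le N$. In particular, the choice $\delta_0=\kappa_Nr$ gives*
$$f_N^{rec}-f^*\le\kappa_Nr.$$

(b) *Let $0<\varepsilon<\delta_0$, $\varepsilon\ge(1+2/n)Lr$ and $m=\lceil\log_2\frac{\delta_0-Lr}{\varepsilon-Lr}\rceil$. Then*
$$K(\varepsilon)\le m+1+\frac{16D^2r^2}{3(\varepsilon-Lr)^2}.$$
*If also $0<L\le4D$, then*
$$K(\varepsilon)\le m+1+\frac{16D^2r}{L(\varepsilon-Lr)}.$$

*Proof.* Stage $0$ is a single run, so (a) follows from Lemma 3 and (5).

In (b), the first rule of Step 5 is used as long as $\delta_l>\varepsilon$. Thus $m$ is the first index with $\delta_m\le\varepsilon$, and the stages $0,\dots,m$ are single runs with
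$$\delta_l-Lr>2^{m-l-1}(\varepsilon-Lr).$$
By Lemmas 1 and 3, stage $l$ has at most $\lceil D^2r^2/(\delta_l-Lr)^2\rceil$ iterations. If $0<L\le4D$, it has at most $\lceil4D^2r/(L(\delta_l-Lr))\rceil$ iterations. Summing the geometric series gives both bounds. $\square$

**Remark 2.** Under the restriction (1) of [3], no lattice stages are needed. Execute Algorithm 2 with $0$ in place of $L$, and suppose that (1) holds at every iteration. Since $t_k\le d_{\mathbb S}/2$, we have $\beta_k\ge\delta_l/2$.

The proof of Lemma 2 uses only (2) and $\beta_k>0$, so (5) remains valid. Each nonfinal iteration adds at least $\delta_l^2/(4D^2)$ to $\sigma<r^2$. Hence stage $l$ has at most $\lceil D^2d_{\mathbb S}^2/\delta_l^2\rceil$ iterations, and for $0<\varepsilon<\delta_0$,
$$K(\varepsilon)\le\lceil\log_2(\delta_0/\varepsilon)\rceil+1+\frac{16D^2d_{\mathbb S}^2}{3\varepsilon^2}.$$

For the lattice stages, let $L>0$. Enlarging $D$ if necessary, we assume that $D\ge L$. By (4) and Lemmas 1(b) and 3, each run of a lattice stage has at most
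$$\lceil4n(D/L)^2\rceil\le5n(D/L)^2\tag{6}$$
iterations.

The next lemma shows that almost all runs are much shorter when $D/L$ is large and the radius is small. The reason is that a long run needs a nearly optimal point with a large vector $v$, and such points occupy only a thin layer.

**Lemma 4.** *Let $D\ge L>0$. A lattice stage with radius $\rho$ has at most $16n^2\theta(\hat r/\rho)^n\psi(\rho)$ iterations, where*
$$\psi(\rho)=\Big(1+\frac{4\rho}w\Big)^n\Big(1+\frac{10D^3\rho}{L^3w}\Big).$$

*Proof.* Let the stage have index $l$. By (4), and by (5) for stage $l-1$, all its levels satisfy
$$f_k^{lev}\le f^*+\delta_{l-1}-\delta_l=f^*+\delta_l/n\le f^*+2L\rho.$$
At a nonfinal iteration we have $\beta_k<t_k\|v_k\|$, and therefore
$$f^*\le f(x_k)<f_k^{lev}+(D+L)\rho\le f^*+4D\rho.\tag{7}$$
By Steps 1 and 7 of Algorithm 1, every iterate of a run lies within $2\rho$ of its center.

Let $Q$ be the box obtained by moving each facet of $\mathbb S$ outward by $2\rho$. It contains the Voronoi cells of all points of $Z_l$. Thus
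$$|Z_l|\le M:=\frac{\theta\operatorname{vol}Q}{\omega_n\rho^n}\le\theta(\hat r/\rho)^n(1+4\rho/w)^n.$$

Let $u$ be one of the $2n$ signed coordinate unit vectors. Call a run *$u$-steep* if $\langle v_k,u\rangle>2L$ at one of its nonfinal iterations. If a run is not steep for any $u$, then $\|v_k\|\le D':=2\sqrt nL$ at all its nonfinal iterations. Lemma 1(b) gives $\kappa_{16n^2}(D',L)\le(1+1/n)L$. By Lemma 3, such a run has at most $16n^2$ iterations.

It remains to count the steep runs. Fix $u$, and let $U$ be the union of the Voronoi cells of the centers of the $u$-steep runs. Suppose that $y$ and $y+su$ belong to $U$, with $s\ge0$. There are nonfinal iterations $k$ and $j$ with
$$\|x_k-y\|\le3\rho,\qquad\|x_j-y-su\|\le3\rho,\qquad\langle v_k,u\rangle>2L.$$
In particular, $\|x_j-x_k-su\|\le6\rho$. By (7) and (2),
$$4D\rho\ge f(x_j)-f(x_k)\ge(2Ls-6D\rho)-L(s+6\rho)\ge Ls-12D\rho.$$
So every line parallel to $u$ meets $U$ in a set of diameter at most $16D\rho/L$.

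The cross section of $Q$ orthogonal to $u$ has measure at most $(\operatorname{vol}Q)/w$. By Fubini's theorem,
$$\operatorname{vol}U\le\frac{16D\rho}{Lw}\operatorname{vol}Q.$$
Hence there are at most $16D\rho M/(Lw)$ runs that are $u$-steep. Summing over $u$ and using (6), the stage has at most
$$16n^2M+2n\cdot\frac{16D\rho}{Lw}M\cdot5n\frac{D^2}{L^2}=16n^2M\Big(1+\frac{10D^3\rho}{L^3w}\Big)$$
iterations. $\square$

We can now give the global convergence rate.

**Proposition 3.** *Let Assumption A hold with $D\ge L>0$.*

(a) *There is a number $K_0$, depending only on $n,r,D,L,\delta_0$, such that for $0<\varepsilon\le Lr$,*
$$K(\varepsilon)\le K_0+74\,n\theta\,(D/L)^2\,(3Lr/\varepsilon)^n.$$

(b) *There is a number $k_0$, depending only on $\mathbb S,\Lambda,D,L,\delta_0$, such that for every instance in $\mathcal F(D,L)$ and every $k\ge k_0$,*
$$f_k^{rec}-f^*\le C_n\,L\,\hat r\,k^{-1/n},\qquad C_n=(240n^2\theta)^{1/n}.\tag{8}$$

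*For the cubic lattices, $C_n$ is bounded by an absolute constant. For the lattices of Rogers, $C_n=1+O(\log n/n)$ as $n\to\infty$.*

*Proof.* There are finitely many stages with $\rho_l=r$. By Lemmas 1 and 3, their total length is bounded by a number $K_0$ as in (a).

Let $0<\varepsilon\le Lr$, and let $m$ be the first index with $\delta_m\le\varepsilon$. Stage $m$ is a lattice stage, and $\rho_m=q^2\delta_{m-1}/L>q^2\varepsilon/L$. The radii of consecutive lattice stages have ratio $q$, and $1/e\le q^n\le1/2$. Therefore
$$\rho_m^{-n}\le e^2(L/\varepsilon)^n,\qquad\sum_{j\ge0}q^{nj}\le2.\tag{9}$$

In a lattice stage, the Voronoi cells of the points of $Z_l$ lie in $B(z_0,3r)$, so $|Z_l|\le\theta(3r/\rho_l)^n$. Combining this with (6), (9) and $10e^2<74$ proves (a).

For (b), let $l_0$ be the first lattice stage. By Lemma 4 and (9),
$$K(\varepsilon)\le K_0+16e^2n^2\theta\,(L\hat r/\varepsilon)^n\sum_{j=0}^{m-l_0}q^{nj}\psi(\rho_{m-j}).$$
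The right side does not depend on the instance. As $\varepsilon\to0$, we have $m\to\infty$ and $\psi(\rho_{m-j})\to1$ for each $j$, while $\psi(\rho_{m-j})\le\psi(r)$. By dominated convergence, the sum tends to $(1-q^n)^{-1}\le2$.

Since $32e^2<240$, there is $\varepsilon_0>0$, independent of the instance, such that
$$K(\varepsilon)\le240n^2\theta(L\hat r/\varepsilon)^n\qquad\text{for }0<\varepsilon\le\varepsilon_0.$$
For large $k$, take $\varepsilon=C_nL\hat rk^{-1/n}\le\varepsilon_0$. Then $K(\varepsilon)\le k$, and (5) gives (8). The statements about $C_n$ follow from the bounds on $\theta$ in Section 2.2. $\square$

**Remark 3.** If $L>0$ is unknown, one may start with a guess $L'\in(0,L]$. Whenever the oracle returns $c_k>L'$, set $L'=(1+1/n)c_k$ and restart Algorithm 2 with $\delta_0=2L'r$. This happens finitely often, and always $L'\le(1+1/n)L$. The proofs above use the bound on $c$ only at the iterates, so they apply after the last restart. Thus
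$$\limsup_{k\to\infty}k^{1/n}(f_k^{rec}-f^*)\le(1+1/n)C_nL\hat r.$$

## 4. Worst Case Test Problems

In this section we construct test problems that limit the performance of every method.

A *method* knows $\mathbb S$, $D$ and $L$. It selects $x_1,x_2,\ldots\in\mathbb S$, each as a measurable function of the earlier oracle answers and a random seed. An output point counts as one of the queries. The method *attains accuracy $\varepsilon$ with probability $p$ in $N$ steps* if, for every instance in $\mathcal F(D,L)$,
$$\Pr\Big(\min_{k\le N}f(x_k)-f^*\le\varepsilon\Big)\ge p.$$
We use Hoeffding's inequality [8]: if $\xi$ is uniform on $\{-1,1\}^n$, $\|a\|\le h$ and $\tau>0$, then $\Pr(\langle a,\xi\rangle\ge\tau)\le e^{-\tau^2/(2h^2)}$.

The first family of problems shows that $\kappa_N$ in Proposition 2(a) cannot be decreased. For $L=0$ it gives the known convex value $Dr/\sqrt N$ (see [5]).

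**Proposition 4.** *Fix $N\ge1$, $D>0$, $L\ge0$, $r>0$, $0<\varepsilon<\kappa_Nr$ and $0<p\le1$. Let $\mathbb S=[-h,h]^n$ with $h=r/\sqrt n$. For all sufficiently large $n$, no method attains accuracy $\varepsilon$ with probability $p$ in $N$ steps.*

*Proof.* Put $b_j=r\kappa_N/\kappa_{N+1-j}$ for $1\le j\le N+1$, so that $b_1=r$ and $b_{N+1}=0$. For $j\le N$, let $a_j=(b_j^2-b_{j+1}^2)^{1/2}$. By (3), $a_j=b_j(\kappa_{N+1-j}-L)/D>0$. Hence
$$\sum_{i=j}^Na_i^2=b_j^2,\qquad Da_j+Lb_j=\kappa_Nr.\tag{10}$$
Choose $\tau>0$ with
$$\tau(4DN+2L\sqrt N)<\kappa_Nr-\varepsilon.\tag{11}$$
Let $n$ be so large that $h\le\min\{\tau,a_1,\dots,a_N\}$.

*The test problems.* Choose disjoint sets of coordinates $I_1,\dots,I_N$ of sizes $m_j=\lfloor a_j^2/h^2\rfloor\ge1$. This is possible because $\sum_jm_j\le r^2/h^2=n$. For $\xi\in\{-1,1\}^n$, let $u_j$ equal $\xi/\sqrt{m_j}$ on $I_j$ and zero elsewhere. These vectors are orthonormal.

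With $\varphi(t)=\max\{t-\tau,0\}$, define for $1\le j\le m\le N$
$$g_j^m(x)=-D\langle u_j,x\rangle-L\Big(\sum_{i=j}^m\varphi(\langle u_i,x\rangle)^2\Big)^{1/2}-3D\tau j.$$
Let the oracle $O_m$ return the value $\max_{j\le m}g_j^m(x)$ and the pair $(-Du_j,L)$, where $j$ is the smallest maximizing index. The square root term is $1$-Lipschitz in $x$, so this pair satisfies (2). Thus $f=\max_{j\le N}g_j^N$ with the oracle $O_N$ belongs to $\mathcal F(D,L)$.

*The optimal value.* At the vertex $y=h\xi$ we have
$$\langle u_j,y\rangle=h\sqrt{m_j}\ge a_j-h\ge a_j-\tau.$$
So $\varphi(\langle u_j,y\rangle)\ge\max\{a_j-2\tau,0\}$. By (10) and the triangle inequality,
$$g_j^N(y)\le-D(a_j-\tau)-L(b_j-2\tau\sqrt N)-3D\tau j\le-\kappa_Nr+2L\tau\sqrt N$$
for every $j$. Therefore
$$f^*\le-\kappa_Nr+2L\tau\sqrt N.\tag{12}$$

*The oracle answers.* Suppose that $1\le k\le N$ and that $x\in\mathbb S$ satisfies
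$$|\langle u_i,x\rangle|\le\tau\qquad\text{for all }i\ge k.\tag{13}$$
Then $g_j^N(x)=g_j^k(x)$ for $j\le k$. For $j>k$,
$$g_j^N(x)\le D\tau-3D\tau(k+1)<-D\tau-3D\tau k\le g_k^N(x).$$
Hence $O_N$ and $O_k$ give the same answer at $x$, and $f(x)\ge-4D\tau N$. By (11) and (12), $f(x)-f^*>\varepsilon$.

*The choice of signs.* Take $\xi$ uniformly at random, independently of the seed. Let $\tilde x_1,\dots,\tilde x_N$ be the queries of the method when its $k$th query is answered by $O_k$. Then $\tilde x_k$ depends only on the seed and $u_1,\dots,u_{k-1}$, so it is independent of $u_i$ for $i\ge k$.

Given $\tilde x_k$, the number $\langle u_i,\tilde x_k\rangle$ is a sum of independent signs whose coefficient vector has norm at most $h$. By Hoeffding's inequality and a union bound, (13) holds at $x=\tilde x_k$ for all $k\le N$, except with probability at most
$$N(N+1)e^{-n\tau^2/(2r^2)}.$$
Outside this exceptional event, induction on $k$ shows that the queries made against $O_N$ are exactly the $\tilde x_k$, and all of them have error greater than $\varepsilon$.

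By averaging, there is a fixed $\xi$ for which the success probability is at most the displayed number. This is less than $p$ for large $n$. $\square$

The second family is the classical one of Lipschitz optimization [13, 18]. Let $\mathcal N(\rho)$ be the least number of balls of radius $\rho$ that cover $\mathbb S$.

**Proposition 5.** *Let $L>0$, and suppose that a method attains accuracy $\varepsilon>0$ with probability $p>0$ in $N$ steps. Then:*

(a) *$N\ge p\,(L\hat r/\varepsilon)^n$;*

(b) *if $\mathbb S$ is a cube and $\varepsilon<Lr$, then $N\ge p\exp\big(\frac n2\big(1-\frac{\varepsilon^2}{L^2r^2}\big)\big)$;*

(c) *if the method is deterministic, then $N\ge\mathcal N(\varepsilon/L)$.*

*Proof.* For $\rho>\varepsilon/L$ and $y\in\mathbb S$, consider
$$f_y(x)=-L\max\{0,\rho-\|x-y\|\}$$
with the oracle that always returns the pair $(0,L)$. Let $\tilde x_1,\dots,\tilde x_N$ be the queries made when every answer consists of the value $0$ and this pair. If $\|\tilde x_k-y\|\ge\rho$ for all $k$, the method makes the same queries on $f_y$, and its error is $L\rho>\varepsilon$.

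If the balls $B(\tilde x_k,\varepsilon/L)$ do not cover $\mathbb S$, we may take an uncovered point $y$ and $\rho=\min_k\|\tilde x_k-y\|$. This proves (c).

For a random $y$ independent of the seed, the same observation gives
$$p\le\sum_{k=1}^N\Pr(\|\tilde x_k-y\|<\rho).$$
If $y$ is uniform on $\mathbb S$, each term is at most $(\rho/\hat r)^n$. Letting $\rho\downarrow\varepsilon/L$ proves (a).

For (b), center the cube at the origin, take $\rho<r$, and let $y$ be a uniformly random vertex. If $\|x-y\|<\rho$, then $x\neq0$ and
$$2\langle x,y\rangle>\|x\|^2+r^2-\rho^2\ge2\|x\|\sqrt{r^2-\rho^2}.$$
The coordinates of $y$ are $\pm r/\sqrt n$. By Hoeffding's inequality, this event has probability at most $\exp(-n(1-\rho^2/r^2)/2)$. Letting $\rho\downarrow\varepsilon/L$ completes the proof. $\square$

Part (a) with $p=1$ shows that no deterministic method satisfies (8) with a constant less than $1$. Part (b) and Proposition 2(a) show that, on cubes, $Lr$ is the exact threshold between accuracies with dimension free cost and accuracies with exponential cost.

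**Remark 4.** Let $D\ge L>0$ and $\varepsilon>0$. Apply Algorithm 1 with $\delta=\varepsilon$ to each ball of a minimal covering of $\mathbb S$ with radius $q\varepsilon/L$. By Lemma 2, this attains accuracy $\varepsilon$, and the bound (6) applies to each run. Hence, for every box and every $\varepsilon$, the deterministic oracle complexity of $\mathcal F(D,L)$ lies between
$$\mathcal N(\varepsilon/L)\qquad\text{and}\qquad5n(D/L)^2\,\mathcal N(q\varepsilon/L).$$

## 5. Conclusion

We have given a restarted PBTL version of the weak subgradient method that converges to the global optimal value, with an error certificate, for every function with bounded weak subgradients on a box. Neither [3, Assumption 1] nor condition (1) is required. For a fixed number of iterations and a suitable initial gap, its guarantee is exactly minimax optimal on cubes as the dimension grows. For a fixed dimension, $L>0$ and many iterations, its error constant depends on $L$ but not on $D$. With thin lattices, this constant is optimal up to a factor that tends to $1$ with the dimension.

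These results concern the modified method with an oracle for true weak subgradients. They do not validate the finite difference approximation used in [3, 4], and we have made no numerical experiments. We also do not claim optimality between the two regimes when $D/L$ is large, since there the cutting plane methods of convex optimization (see [10, 13]) may do better. Determining the exact complexity in that range remains open.
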